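# How Much Can a Set Hide from Queries in $[+,<]$?

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Gasarch, Pleszkoch and Solovay showed that, given a query $q$ in $[+,<]$, one can effectively select one of $q$ and $\neg q$ that is true of uncountably many sets. Their sets grow exponentially and carry $O((\log N)^2)$ free bits below $N$. We ask how large the selected class can be, and show that it can carry $2^{(\log N)^\varepsilon}$ bits, with $\varepsilon>0$ computable from $q$. This is best possible among classes whose linear inequalities are governed by finite automata. The proof gives new decidable expansions of Presburger arithmetic, including sets of primes of almost quasi-polynomial growth and a Sidon set whose $n$th element is $n^{O(\log n)}$. We also find the exact growth exponent for $B_h$ sets governed by automata.

## 1) Introduction

In query inductive inference [6], a machine tries to learn a recursive set by asking first-order questions about it. To defeat the machine, one answers its questions while leaving the set largely undetermined. Gasarch, Pleszkoch and Solovay [5] did this for the language $[+,<]$ by means of Solovay's *$k$-good* sets. These are the infinite sets of multiples of $k!$ in which the first element exceeds $k$ and each later element exceeds $k$ times its predecessor. From a query $q$ one can compute a $k$, and a truth value that $q$ takes on every $k$-good set. Hence one can select one of $q$ and $\neg q$ that has uncountably many models [5, Corollary 8].

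We ask how far "uncountably many" can be strengthened. All logarithms are to base 2.

**Definition:** A class $\mathcal C$ of subsets of $\mathbb N$ *carries $f(N)$ bits* if there is a probability measure $\mu$ on a closed subclass of $\mathcal C$ such that, for all large $N$ and all $F$,
$$\mu\{S: S\cap[0,N]=F\}\le 2^{-f(N)}.$$

Such a class has at least $2^{f(N)}$ initial segments $S\cap[0,N]$, and it is uncountable if $f$ is unbounded. One of $q$ and $\neg q$ has measure at least $1/2$, and so carries $N-O(1)$ bits. The difficulty lies in naming a large side effectively.

For $k\ge2$, a $k$-good set has at most $\log N$ elements below $N$, so the good sets carry only $O((\log N)^2)$ bits. This limit seems natural, since the decision procedure relies on the largest term of a sum dominating the others. We show that it can be exceeded by more than any power of $\log N$.

- (Section 2) Given $q$, one can compute $\varepsilon>0$ and one of $q,\neg q$ whose models carry $2^{(\log N)^\varepsilon}$ bits.
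- (Sections 2 and 3) Let $\tau$ be recursive, nondecreasing and unbounded. There is a single class of sets with $n$th element $s_n\le 2^{(\log n)^{\tau(n)}}$ for large $n$, on which queries are no stronger than passive observation. Each $s_n$ may be chosen independently, subject to a congruence, in an interval of length $s_n^{1-o(1)}$.
- (Section 4) If the linear inequalities of weight at most $2^{t+1}$ on the members of a class are described by fixed finite automata, then the class carries at most $2^{O((\log N)^{1/t})}$ bits.
- (Section 5) The densest $B_h$ sets described by automata have $2^{\Theta((\log N)^{1/t})}$ elements below $N$, where $t=\lfloor\log h\rfloor+1$. This density is attained by a set with decidable theory.

The upper bound applies to the good sets and to ours. We do not prove it for arbitrary selection procedures.

The closest earlier work, besides [5], is that of Semenov [17] and Point [15] on sparse predicates, which also grow at least exponentially, and that of Gasarch and Hird [4], who reproved and extended the non-inferability result of [5] using automata. Sets recognized by automata in some base have decidable theories [2] and may be dense, but there are only countably many of them. Karimov, Nieuwveld and Ouaknine [10] survey the known decidable expansions. The full set of squares gives an undecidable theory [16], and Nieuwveld [14] has recently proved the same for the primes. We know of no earlier decidable example of quasi-polynomial growth that is a Sidon set.

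Our main idea is to impose Solovay's growth condition on the *mixed differences* of a set instead of on its elements. The minimum distance of the Reed–Muller codes then shows that one mixed difference dominates any short sum. Hieronymi's tame Cantor set [8] is a related construction over the real field: it too indexes points by sets of widely separated scales and reduces to a monadic theory. Automata and additive combinatorics were combined for another purpose by Tsankov [19].

## 2) Decidability Results

As in [5], $L$ has the symbols $0,1,+,-,<,\mathcal A$, and $\mathbf Z_S$ is the structure on the integers in which $\mathcal A$ denotes $S$. Queries in $[+,<]$ about $S$ translate effectively into $L$-sentences. From now on $S=\{s_1<s_2<\cdots\}$ is an infinite set of positive integers, and $S(N)=|S\cap[0,N]|$. The *weight* of a linear form $c_0+\sum_{i\ge1}c_ix_i$ is $\sum_{i\ge1}|c_i|$.

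A relation on words is *regular* if a finite automaton recognizes it while reading the words in parallel, the shorter ones being padded. We use three standard facts.

**(R1)** Regular relations are effectively closed under first-order definitions, and first-order sentences about them are decidable [2,11].

**(R2)** This remains true with the quantifiers "the number of $y$ such that ... is finite and congruent to $i$ modulo $m$" [12].

**(R3)** If $R(u,v)$ is regular and each $u$ is related to only finitely many $v$, then there is a constant $C$ such that $R(u,v)$ implies $|v|\le|u|+C$ [11].

**Notation:** For $u,v\in\{0,1\}^*$, write $v\sqsubseteq u$ if $|v|=|u|$ and $u$ has a 1 wherever $v$ does. Let $\deg v$ be the number of 1's in $v$. The linear order $\prec$ compares words first by length, then by *decreasing* degree, and then lexicographically. Thus $0^d$ is the greatest word of length $d$, and the words of degree 1 come just below it.

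**Definition:** Let $\kappa:\mathbb N\to\{2,3,\dots\}$ be nondecreasing. Put $t_d=\lfloor\log\kappa(d)\rfloor$ and $V=\{v:\deg v\le t_{|v|}\}$. A set is *$\kappa$-fine* if it is the range of a function on $\{0,1\}^*$ of the form
$$a(u)=\sum_{v\in V,\ v\sqsubseteq u}w(v)+\delta(u),$$
where the integers $w(v)>0$ and $\delta(u)\ge0$ satisfy:

1) $\kappa(|u|)!$ divides $a(u)$, for every $u$;

2) for every $v\in V$,
$$w(v)>\kappa(|v|)\Big(1+\max_{|u|\le|v|}\delta(u)+\sum_{v'\in V,\ v'\prec v}w(v')\Big).$$

When $\kappa$ is the constant $k$, we say *$k$-fine*.

The information is stored in the errors $\delta(u)$. If the main term were linear in the bits of $u$, it would cancel from $a(00)-a(01)-a(10)+a(11)$, and a query could inspect the errors. The terms of degree up to $t$ prevent cancellation in every sum of fewer than $2^{t+1}$ elements. They need only about $d^t$ orders of magnitude to protect $2^d$ elements.

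**THEOREM 1.** From an $L$-sentence $q$ one can compute a number $k\ge2$ and an algorithm with the following property. If $S$ is $\kappa$-fine and $\kappa(d_0)\ge k$, then the algorithm, given $d_0$ and the first $2^{d_0}-1$ elements of $S$, decides whether $\mathbf Z_S\models q$. In particular, $q$ has the same truth value on all $k$-fine sets, and this value is computable from $q$.

The proof uses three lemmas. Call a formula *bounded* if it is built from atoms $\ell>0$ and $m\mid\ell$ by connectives and quantifiers $(\exists z\in\mathcal A)$. Here $\ell$ is an integer linear form, possibly with a constant term, and $m$ is a positive integer. The first lemma is Cooper's elimination argument [3]. Statements of this kind for finite sets are familiar in database theory [1].

**LEMMA 2.** Every $L$-formula can be effectively converted into a bounded formula that is equivalent to it in every $\mathbf Z_S$.

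**Proof:** Write $\mathcal A(\ell)$ as $(\exists z\in\mathcal A)\,z=\ell$, and write equations as pairs of inequalities. By induction, it suffices to treat $\exists x\,\theta(x,\vec y)$ with $\theta$ bounded. Let $\vec z$ list the bound variables of $\theta$, renamed to be distinct and different from $x,\vec y$.

Multiply the atoms through, moduli included, so that every nonzero coefficient of $x$ is $\pm c$ for a single $c>0$. Replace $cx$ by $x$ and conjoin $c\mid x$. Each inequality involving $x$ now compares it with one of finitely many forms $\ell_i(\vec y,\vec z)$. Add the form $0$ to this list, and let $M\ge1$ be a common multiple of the moduli.

Fix $\vec y$, and let $T$ be the nonempty set of values taken by the $\ell_i$ as $\vec z$ ranges over tuples from $S$. If $x$ is at distance greater than $M$ from $T$, move it by $M$ toward a nearest point of $T$. This changes no atom under any such assignment to $\vec z$, so it preserves the truth of $\theta$. Thus, if there is a witness, there is one within $M$ of $T$. So $\exists x\,\theta$ is equivalent to
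$$\bigvee_i\ \bigvee_{|j|\le M}(\exists\vec z\,'\in\mathcal A)\ \theta(\ell_i(\vec y,\vec z\,')+j,\vec y),$$
where the variables $\vec z\,'$ are new. ⊠

For a function $c$ on binary words, put $\hat c(v)=\sum_{u\sqsupseteq v}c(u)$. The next lemma is the usual distance bound for Reed–Muller codes [13, Ch. 13], stated over the integers.

**LEMMA 3.** If $c:\{0,1\}^d\to\mathbf Z$ has nonempty support of size less than $2^{t+1}$, then $\hat c(v)\ne0$ for some $v\in\{0,1\}^d$ of degree at most $t$.

**Proof:** Start with the support. While more than one word remains, choose a coordinate on which the remaining words disagree, and keep a smallest of the two parts. After at most $t$ steps one word remains. So some product $P(u)$ of at most $t$ factors $u(i)$ or $1-u(i)$ equals 1 at exactly one word of the support. Then $\sum_uc(u)P(u)\ne0$. On expanding $P$, this sum becomes a linear combination of the $\hat c(v)$ with $\deg v\le t$. ⊠

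**LEMMA 4.** Let $a$ be as in the definition of a $\kappa$-fine set, and let $\kappa(d_0)\ge k\ge2$. Let $c_0+\sum_{i=1}^rc_ix_i$ have weight at most $k$, with $|c_0|\le k$. Given words $u_1,\dots,u_r$, put $c(u)=\sum_{i:u_i=u}c_i$. Call $v$ *active* if $|v|\ge d_0$, $\deg v\le\lfloor\log k\rfloor$, and $\hat c(v)\neq0$.

a) If no word is active, then $c(u)=0$ whenever $|u|\ge d_0$.

b) Otherwise $c_0+\sum_ic_ia(u_i)$ has the sign of $\hat c(v^*)$, where $v^*$ is the $\prec$-greatest active word.

**Proof:** The support of $c$ has at most $k$ words. By Lemma 3, if $c$ is nonzero at a word of length $d\ge d_0$, then some word of length $d$ is active. This proves (a).

In (b), it shows that $c$ and $\hat c$ vanish on words longer than $v^*$. A word $v\succ v^*$ of the same length has $\deg v\le\deg v^*$, so $\hat c(v)=0$ by maximality. Also $v^*\in V$. Therefore $c_0+\sum_ic_ia(u_i)$ equals
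$$\hat c(v^*)w(v^*)+\Big(c_0+\sum_{|u|\le|v^*|}c(u)\delta(u)+\sum_{v\in V,\ v\prec v^*}\hat c(v)w(v)\Big).$$
Each of $|c_0|$, $\sum_u|c(u)|$ and $|\hat c(v)|$ is at most $k$. By condition 2, the expression in parentheses has absolute value less than $w(v^*)$. ⊠

Apply Lemma 4 to $a(u)-a(u')$, with $k=2$ and $d_0=0$. It shows that $a$ is strictly increasing when words are ordered by length and then lexicographically. Hence $s_n=a(u)$, where $1u$ is the binary expansion of $n$.

**Proof of Theorem 1:** Convert $q$ into a bounded sentence. Choose $k\ge2$ at least as large as every weight, modulus and absolute constant term in it. Let the variables range over words $u$, standing for $a(u)$. The input supplies $a(u)$ for all $|u|<d_0$.

Consider an atom with linear form $\ell=c_0+\sum_ic_ia(u_i)$, and put
$$\ell'=c_0+\sum_{|u_i|<d_0}c_ia(u_i).$$
This takes finitely many values, each on a regular relation that we can construct from the input. By condition 1, the atom $m\mid\ell$ is equivalent to $m\mid\ell'$.

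The value $\hat c(v)$ depends only on which of the relations $v\sqsubseteq u_i$ hold. So "$v$ is active" and "$\hat c(v)>0$" are regular in $(v,u_1,\dots,u_r)$. The order $\prec$ is regular on words of degree at most $\lfloor\log k\rfloor$. By Lemma 4, $\ell>0$ holds exactly when either no word is active and $\ell'>0$, or the greatest active word has $\hat c(v)>0$.

Thus every atom is effectively regular, and (R1) decides the sentence. For the last assertion take $d_0=0$. ⊠

We next show that fine sets can be packed tightly.

**THEOREM 5.** Let $\kappa$ be recursive, and put $g_d=2\kappa(d)^2(d+1)^{t_d}$ and $E_d=2^{(d+1)g_d}$. For each word $u$ of length $d$ one can compute an interval
$$I(u)\subseteq[E_d,\,2^{(d+2)g_d})$$
of $E_d$ integers, such that every choice of multiples $a(u)\in I(u)$ of $\kappa(|u|)!$ gives a $\kappa$-fine set. Each interval contains at least two such multiples.

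**Proof:**

CONSTRUCTION

Let $v_1\prec\cdots\prec v_m$ be the words of length $d$ in $V$, so that $m\le(d+1)^{t_d}$. With $R=4\kappa(d)$, set
$$w(v_j)=E_dR^j,\qquad b(u)=\sum_{v\in V,\ v\sqsubseteq u}w(v),\qquad I(u)=[b(u),\,b(u)+E_d).$$

END OF CONSTRUCTION

Since $\log R\le\kappa(d)^2$, we have $R^{m+1}\le2^{g_d}$. Assume inductively that $\sum_{|v|<d}w(v)\le E_d$. Then
$$E_d+\sum_{|v|\le d}w(v)\le E_d(2+2R^m)\le E_dR^{m+1}\le2^{(d+2)g_d}\le E_{d+1}.$$
This continues the induction and gives the stated location of $I(u)$.

Put $\delta(u)=a(u)-b(u)$. Then $\delta(u)\le E_d-1$ for $|u|\le d$. So for $v=v_j$, the expression in parentheses in condition 2 is at most
$$E_d\Big(2+\sum_{1\le i<j}R^i\Big)\le2E_dR^{j-1}<w(v_j)/\kappa(d).$$
Finally, $E_d\ge2^{2\kappa(d)^2}\ge2\,\kappa(d)!$. ⊠

**COROLLARY 6.** Given an $L$-sentence $q$, one can compute a rational $\varepsilon>0$ and select one of $q,\neg q$ whose models carry $2^{(\log N)^\varepsilon}$ bits.

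**Proof:** Take $k$ from Theorem 1, and select the sentence true of all $k$-fine sets. Apply Theorem 5 with $\kappa=k$, and put $t=\lfloor\log k\rfloor$. In each interval, choose one of the first two multiples of $k!$ by an independent fair coin. The possible outcomes form a closed class.

If $\log N\ge2k^2(d+2)^{t+1}$, then $S\cap[0,N]$ determines the first $2^{d+1}-1$ coins. So the $k$-fine sets carry $2^{\Omega((\log N)^{1/(t+1)})}$ bits. Take $\varepsilon=1/(t+2)$. ⊠

Letting $\kappa$ grow gives one class that works for all queries.

**Definition:** Let $\tau:\mathbb N\to\mathbb N$ be recursive, nondecreasing and unbounded. Let $\kappa(d)$ be the largest $k$ with $k!\le d+2$ and $k\le\max(2,\tau(d))$. Then $\mathcal P_\tau$ is the class of all sets obtained from Theorem 5 for this $\kappa$.

**COROLLARY 7.** A single oracle machine computes the theory of $\mathbf Z_S$ from $S$, for every $S\in\mathcal P_\tau$. Every such $S$ has $s_n\le2^{(\log n)^{\tau(n)}}$ for large $n$, and $s_n$ is chosen from an interval of length $s_n^{1-o(1)}$. The class $\mathcal P_\tau$ carries $2^{(\log N)^{1/\tau(N)}}$ bits.

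**Proof:** Given $q$, compute $k$, find $d_0$ with $\kappa(d_0)\ge k$, and apply Theorem 1.

For large $d$ we have $t_d\le\log\tau(d)$, and hence
$$(d+2)g_d\le(d+2)^{t_d+4}\le d^{\tau(d)/2}.\qquad(\star)$$
The element $s_n$ has an index word of length $d=\lfloor\log n\rfloor$. This gives the growth bound, and also $E_d\ge s_n^{(d+1)/(d+2)}$.

For the last claim, toss coins as before. Given a large $N$, let $d$ be greatest with $(d+2)g_d\le\log N$. Then $S\cap[0,N]$ determines at least $2^d$ coins. Applying $(\star)$ to $d+1$ gives $\log N\le d^{\tau(N)}$. ⊠

The intervals are long enough to meet familiar sets. We use the following form of Hoheisel's theorem for progressions, which follows, for example, from [9]. There is a $\vartheta<1$ such that, for all large $x$ and all $m\le\ln x$, the interval $(x,x+x^\vartheta]$ contains a prime congruent to 1 modulo $m$.

**COROLLARY 8.** For every $\tau$ as above, there is a set $S$ of squares, and also a set $S$ of primes, such that $\mathbf Z_S$ has a decidable theory and $s_n\le2^{(\log n)^{\tau(n)}}$ for large $n$.

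**Proof:** Let $|u|=d$ be large, and put $m=\kappa(d)!\le d+2$. Near $x=b(u)$, consecutive numbers of the form $(my)^2$ differ by at most $2m\sqrt x+m^2<E_d$. So $I(u)$ contains one. Also $m\le\ln x$ and $x^\vartheta\le E_d$. So $I(u)$ contains a multiple of $m$ that is one less than a prime.

For $|u|\ge d_0$, where $d_0$ is sufficiently large, choose the least $a(u)$ of the desired kind. Make any admissible choice for shorter words. The result is a recursive member of $\mathcal P_\tau$, so its theory is decidable. The required set, $\{a(u):|u|\ge d_0\}$ or $\{a(u)+1:|u|\ge d_0\}$, is definable from it. For large $n$, its $n$th element has $|u|\le\log n+1$, so $(\star)$ gives the bound. ⊠

## 3) $\mathcal P_\tau\cap RECSET\notin \mathrm{QEX}[+,<]$

We use the notation of [5,6]. $RECSET$ is the class of recursive sets. EX consists of the classes that can be inferred in the limit from membership data, and $\mathrm{QEX}[+,<]$ of those that can be inferred from queries. A subscript bounds the number of mind changes.

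**THEOREM 9.** Let $\mathcal C\subseteq\mathcal P_\tau\cap RECSET$. Then $\mathcal C\in\mathrm{QEX}[+,<]$ iff $\mathcal C\in\mathrm{EX}$, and $\mathcal C\in\mathrm{QEX}_c[+,<]$ iff $\mathcal C\in\mathrm{EX}_c$. Moreover, $\mathcal P_\tau\cap RECSET\notin\mathrm{QEX}[+,<]$.

**Proof:** By Corollary 7, a passive machine can answer each query correctly after reading finitely much data. So it can reproduce the guesses of a query machine. The converse simulation uses only membership queries.

For $X\subseteq\mathbb N$, form $S_X\in\mathcal P_\tau$ by taking the first or second admissible number in the $(n+1)$st interval according as $n\in X$ or not. The sets $X$ and $S_X$ are uniformly computable from one another. So a passive machine for $\mathcal P_\tau\cap RECSET$ would give one for $RECSET$, by translating its data and its guesses. But $RECSET\notin\mathrm{EX}$ [7]. ⊠

## 4) An Upper Bound for Regular Patterns

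**Definition:** A *$k$-pattern* consists of an infinite regular language $W\subseteq\Sigma^*$, together with a regular relation $R_{\vec c}\subseteq W^r$ for each tuple $\vec c=(c_1,\dots,c_r)$ of nonzero integers with $\sum|c_i|\le k$. A set $S$ *fits* the pattern if there is a bijection $a:W\to S$, called a *numbering*, such that
$$\sum_ic_ia(u_i)>0\iff R_{\vec c}(u_1,\dots,u_r)$$
for all these $\vec c$ and all $u_1,\dots,u_r\in W$.

All $k$-good sets fit a single $k$-pattern, with $W=0^*$. By Lemma 4, all $k$-fine sets fit a single $k$-pattern, with $W=\{0,1\}^*$.

**THEOREM 10.** Let $t\ge1$. The sets that fit a given $2^{t+1}$-pattern carry at most $2^{O((\log N)^{1/t})}$ bits. Indeed, this bounds the logarithm of the number of their initial segments $S\cap[0,N]$.

The $2^{t+1}$-fine sets carry $2^{\Omega((\log N)^{1/(t+2)})}$ bits. So the best exponent of $\log N$ attainable by $k$-patterns is asymptotic to $1/\log k$.

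For the rest of this section, fix a $2^{t+1}$-pattern that some set fits. Constants depend on the pattern but not on the numbering $a$. For $N\ge s_1$, let $\lambda(N)$ be the greatest length of a word $u\in W$ with $a(u)\le N$.

**LEMMA 11.** There is a constant $C$ such that $\lambda(N)\le C(1+\log N)$, and such that $a(u)\le N$ for every $u\in W$ with $|u|<\lambda(N)-C$.

**Proof:** Let $u^+$ denote the word whose value comes next after $a(u)$. The relation $a(v)\le2a(u^+)$ is regular and determined by the pattern. By (R3), it implies $|v|\le|u|+C_0$ for some constant $C_0$. Taking $a(u)$ to be the largest element of $S\cap[0,N]$ gives $\lambda(2N)\le\lambda(N)+C_0$. The pattern also determines $\lambda(s_1)$, so the first claim follows.

If $a(u)>N$, then every $v$ with $a(v)\le N$ is related to $u$. Hence $\lambda(N)\le|u|+C_0$, which gives the second claim. ⊠

Call an equivalence relation on $\Sigma^*$ that relates only words of equal length *narrow* if the number of its classes in $\Sigma^n$ is bounded independently of $n$. The next lemma uses the familiar structure of regular languages with boundedly many words of each length [18].

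**LEMMA 12.** If such a relation is regular and not narrow, then there are words $\xi,\alpha,\beta,\gamma,\eta$ with $|\alpha|=|\beta|=|\gamma|>0$ such that the words $\xi\alpha^i\beta\gamma^j\eta$, for distinct pairs $(i,j)$, are inequivalent.

**Proof:** The lexicographically least representatives form a regular language. Take a deterministic automaton for it, and delete the states that lie on no accepting run.

Suppose no simple cycle can be reached from a different simple cycle. Then each accepting run consists of a cycle-free path, a possibly empty walk around one cycle, and another cycle-free path. There are boundedly many such runs of each length, contrary to the hypothesis.

So there is a path, possibly empty, from one simple cycle to a different one. Extend it around the second cycle until its length is a positive multiple of both cycle lengths, and let $\beta$ be its label. Let $\alpha$ and $\gamma$ label the closed walks of that length around the two cycles, based at the start and the end of the path. Choose $\xi,\eta$ to complete an accepting run.

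All the words $\xi\alpha^i\beta\gamma^j\eta$ are accepted. The two cycles have different edge sets, so the multiset of edges in the run determines $(i,j)$. By determinism the words are distinct. Being representatives, they are inequivalent. ⊠

The next lemma says that a pattern either forces many orders of magnitude or forces many equations.

**LEMMA 13.** One of the following holds.

a) Every set fitting the pattern has $S(N)\le2^{O((\log N)^{1/t})}$.

b) There is a set $X\subseteq W$, with $O(n^t)$ words of length at most $n$, that has the following property. For each $u_1\in W-X$ there are distinct words $u_2,\dots,u_{2^t}\in W$, of the same length as $u_1$ and lexicographically smaller, such that every numbering satisfies
$$\sum_{i\le2^{t-1}}a(u_i)=\sum_{i>2^{t-1}}a(u_i).$$

**Proof:**

*Step 1: Mixed differences.*

Extend $a$ by 0 outside $W$. The sign of a homogeneous form of weight at most $2^{t+1}$ is still regular and determined by the pattern, since we may omit the terms whose words are outside $W$.

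A *box* is an expression
$$Q=x_0[y_1,z_1]x_1\cdots[y_t,z_t]x_t,$$
made of words with $|y_j|=|z_j|$. Its $2^t$ *corners* are obtained by choosing one word from each bracket. Let $D(Q)$ be the sum of the values of $a$ at the corners, where a corner has sign $(-1)^p$ if the left word was chosen $p$ times.

There is a deterministic automaton $M_1$ that reads the corners in parallel and finds the sign of $D(Q)$. There is another, $M_2$, that finds the sign of $D(Q)-D(Q')$ for boxes of equal length.

A *frame* $F$ is a box with one bracket left blank. Write $y\equiv_Fz$ if $|y|=|z|$ and filling the blank with $[y,z]$ gives $D=0$. This is an equivalence relation, because $D$ then has the form $G(z)-G(y)$. It is regular, and is determined by three things: which bracket is blank, the state of $M_1$ on reaching the blank, and the set of states from which the rest of the frame leads to the answer 0. So only finitely many relations $\equiv_F$ occur.

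Fix a deterministic automaton for $W$. Write $y\approx z$ if $|y|=|z|$, the two words induce the same map on the states of that automaton, and $y\equiv_Fz$ for every narrow $\equiv_F$. Then $\approx$ is narrow. Call a box *special* if $y_j\approx z_j$ for all $j$.

*Step 2: If $D$ vanishes on every special box, then (b) holds.*

Call a word *reducible* if it is $\approx$-equivalent to a lexicographically smaller word. There are boundedly many irreducible words of each length. Let $X$ consist of the words of $W$ that do not contain $t$ disjoint reducible factors.

If $u_1\in W-X$, pair each of $t$ such factors with a smaller equivalent word. This gives a special box whose corners are distinct and lie in $W$, and whose greatest corner is $u_1$. The equation $D=0$ is the one required.

Given a word in $X$, repeatedly remove its shortest reducible prefix. This can be done at most $t-1$ times. Each removed piece is an irreducible word followed by a letter, and the remainder is irreducible. So the word is specified by at most $t$ lengths and boundedly many further choices. This gives the bound $O(n^t)$.

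In the remaining steps we assume that some special box has $D\ne0$, and prove (a).

*Step 3: Pumping the brackets.*

Let $e\geq 1$ be such that $f^{2e}=f^e$ for every map $f$ on the states of $M_1$ or of $M_2$. For words as in Lemma 12, and $0\le i\le H$, put
$$\pi_H(i)=\xi\,\alpha^{2e(i+1)-1}\,\beta\,\gamma^{2e(H-i+1)-1}\,\eta.$$
For fixed $H$ these words have equal length.

*Claim:* When $M_1$ or $M_2$ reads $\pi_H(i_1),\dots,\pi_H(i_r)$ on its tracks, the induced map on states depends only on the order type of $(i_1,\dots,i_r)$, and not otherwise on the indices or on $H$.

To see this, divide the input between $\xi$ and $\eta$ into columns of width $|\alpha|$. The order type determines the sequence of columns that contain the marked block $\beta$ on some track. Before, between and after these are runs of a repeated column, which is also determined by the order type. Each run has length $2em-1$ for some $m\ge1$, and $f^{2em-1}=f^{2e-1}$. This proves the claim.

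Start with a special box with $D\neq0$, and do the following for $j=1,\dots,t$. Let $F$ be the frame obtained by blanking bracket $j$ of the current box. We have $y_j\approx z_j$ but $y_j\not\equiv_Fz_j$, so $\equiv_F$ is not narrow. Lemma 12 gives a family $\pi^j_H$. Replace bracket $j$ by $[\pi^j_1(0),\pi^j_1(1)]$. The new box again has $D\ne0$.

Now let $J=\prod_{j=1}^t[l_j,r_j]$, with integers $0\le l_j<r_j\le H$. Let $Q_J$ be the box with the same words $x_j$ and with brackets $[\pi^j_H(l_j),\pi^j_H(r_j)]$. By the claim, every $D(Q_J)$ has the same nonzero sign as the box just constructed. Hence $\Delta(J)=|D(Q_J)|$ has these properties:

1) $\Delta(J)$ is a positive integer.

2) If $J$ is cut into two parts along one coordinate, then $\Delta(J)$ is the sum of the values of the parts. (The signed sums telescope.)

3) Whether $\Delta(J)\le\Delta(J')$ depends only on the order types of the $t$ quadruples $(l_j,r_j,l'_j,r'_j)$. (Apply the claim to $M_2$.)

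*Step 4: Counting orders of magnitude.*

Let $m\ge1$ and $H=3m$. Consider the $m^t$ cells
$$J_p=\prod_j[3p_j,\,3p_j+2],\qquad p\in\{0,\dots,m-1\}^t.$$
Suppose $p\ne p'$ and $\Delta(J_p)\le\Delta(J_{p'})$. Cut $J_{p'}$ in half along a coordinate where $p$ and $p'$ differ. Each half has the same order types relative to $J_p$ as $J_{p'}$ has. By (3), each half has value at least $\Delta(J_p)$. By (2), $\Delta(J_{p'})\ge2\Delta(J_p)$.

It follows that some cell has $\Delta\ge2^{m^t-1}$. One corner $u$ of its box then has $a(u)\ge2^{m^t-1-t}$. This corner lies in $W$ and has length at most $C'm$, for a constant $C'$.

By Lemma 11, whenever $C'm<\lambda(N)-C$ we have $m^t-1-t\le\log N$. Therefore $\lambda(N)=O((\log N)^{1/t})$. There are only $2^{O(n)}$ words of length at most $n$, so (a) follows. ⊠

**Proof of Theorem 10:** In case (a), the number of initial segments is at most $(N+1)^K$ with $K=2^{O((\log N)^{1/t})}$. Its logarithm satisfies the required bound.

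In case (b), induction on the lexicographic order expresses each $a(u)$ as a fixed linear combination of values at words of $X$ of the same length. The pattern determines the list $u_1,u_2,\dots$ of the words of $W$ in order of increasing value.

Suppose some fitting set has $S(N)=m$. By Lemma 11, the words $u_1,\dots,u_m$ have length $O(\log N)$. So all the vectors $(a(u_1),\dots,a(u_m))$ lie in one subspace of $\mathbb Q^m$ of dimension $\rho=O((\log N)^t)$. A point of this subspace is determined by a suitable choice of $\rho$ coordinates, so at most $N^\rho$ of its points lie in $\{1,\dots,N\}^m$. Summing over $m\le N$, the logarithm of the number of initial segments is $O((\log N)^{t+1})$, which is within the bound. ⊠

## 5) $B_h$ Sets

A set is a *$B_h$ set* if different multisets of $h$ of its elements have different sums. The $B_2$ sets are the Sidon sets. Here the construction and the upper bound give the same exponent.

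**THEOREM 14.** Let $h\ge2$ and $t=\lfloor\log h\rfloor+1$.

a) There is a $B_h$ set $S$ with $S(N)\ge2^{\Omega((\log N)^{1/t})}$, such that $S$ fits a $k$-pattern for every $k$ and the theory of $\mathbf Z_S$ is decidable.

b) Every $B_h$ set that fits a $2^{t+1}$-pattern has $S(N)\le2^{O((\log N)^{1/t})}$.

**Proof:**

(a) Identify finite subsets of $\mathbb N$ with their characteristic words, without trailing 0's. Let $U$ consist of the sets of size at most $t$, ordered by the value of $\sum_{i\in v}2^i$. Let $\rho(v)$ be the number of predecessors of $v$ in $U$. Define
$$a(x)=\sum_{v\in U,\ v\subseteq x}2^{t\rho(v)}$$
for finite $x\subseteq\mathbb N$, and let $S$ be the range of $a$.

Since $h<2^t$, adding $h$ of these numbers in base $2^t$ produces no carries. So if $\sum_{i=1}^ha(x_i)=\sum_{i=1}^ha(y_i)$, then each $v\in U$ is contained in as many $x_i$ as $y_i$. Pad the words to a common length, and apply Lemma 3 to the difference of the two multisets. Its support has size at most $2h<2^{t+1}$, so the multisets are equal. Thus $a$ is injective and $S$ is a $B_h$ set.

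The members of $U$ contained in $[0,d)$ form an initial segment of size at most $(d+1)^t$. Hence $S$ has at least $2^d$ elements below $2^{t(d+1)^t}$, which gives the density.

Represent the binary position $t\rho(v)+j$, for $0\le j<t$, by the pair $(v,j)$. The order of positions is regular. The number $a(x)$ has a 1 at $(v,j)$ iff $j=0$ and $v\subseteq x$, and this is regular too.

The bits of a sum of two numbers are first-order definable from their bits and the order of positions. Indeed, a carry enters a position iff both numbers have a 1 at some earlier position, and at least one of them has a 1 at every position in between. Comparison of two numbers and the bits of a fixed constant are also definable. After moving negative terms to the other side, (R1) shows that every linear inequality in $a(x_1),\dots,a(x_r)$ is effectively regular. So $S$ fits a $k$-pattern for every $k$.

The residue of $2^{t\rho(v)}$ modulo $m$ is an ultimately periodic function of $\rho(v)$. By (R2), the $v$ giving each residue form an effectively regular set. Counting modulo $m$ the subsets $v\subseteq x$ in each of these sets determines $a(x)$ modulo $m$. So the divisibility atoms are effectively regular as well. Lemma 2 and (R1) now decide the theory.

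(b) Apply Lemma 13. Its first alternative is the conclusion. In its second alternative, a word of $W-X$ would give equal sums of two disjoint sets of $2^{t-1}\le h$ elements. Adding common terms to both sides would contradict the $B_h$ property. So $X=W$, and Lemma 11 gives the stronger bound $S(N)=O((\log N)^t)$. ⊠

**COROLLARY 15.** There is a Sidon set $S$ with $s_n=n^{O(\log n)}$ for which $\mathbf Z_S$ has a decidable theory. Every Sidon set that fits an 8-pattern has $s_n\ge n^{\Omega(\log n)}$.

## 6) Open questions

The main question is whether regularity can be removed from the upper bound. Is there an effective procedure that always selects one of $q,\neg q$ whose models carry $2^{(\log N)^\varepsilon}$ bits, with $\varepsilon>0$ independent of $q$? By Theorem 10, $k$-patterns with unbounded $k$ cannot provide one.

A test case is whether some Sidon set of polynomial growth has a decidable theory. By Corollary 15, the linear inequalities on such a set could not all be regular under any numbering.
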